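# THE EFFECTIVE SAMPLE SIZE OF A NULL RECURRENT AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

We study how far the rates of Karlsen and Tjøstheim can be improved in the autoregression $X_t=f(X_{t-1})+e_t$. Here $f$ is an unknown Lipschitz function and the noise is iid with a positive, exponentially bounded density. The recurrence time has a tail of order $1/u(n)$, with $u$ regularly varying of index $\beta\in(0,1)$. Put $N_n=u(n)\log n/u(\log n)$. For every such $u$ we construct $\beta$-null recurrent autoregressions, with all derivatives of $f$ bounded, and a prior on them under which the entire sample can be simulated, up to a small total variation error, from a multiple of $N_n$ noise variables. When the constant bounding the model is large enough, we deduce that the minimax rate for the conditional variance is $N_n^{-1/2}$. Suppose in addition that the noise density and its first two derivatives obey exponential envelope conditions, and that $u(n)=n^\beta$ with $\beta\ne2/5$. Then the minimax rate for the invariant density at a point is $n^{-2\beta/5}(\log n)^{-\min(3\beta,\,2-2\beta)/5}$. Thus the kernel rate can be improved, but by exactly this logarithmic factor.

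*AMS subject classifications.* Primary 62M10, 62C20; secondary 62G07, 60J05.

*Key words and phrases.* Null recurrent Markov chain, nonlinear autoregression, minimax lower bound, invariant density, intermittent map.

## 1. Introduction

Kernel estimation for null recurrent time series rests on the theory of Karlsen and Tjøstheim (2001), hereafter KT. A $\beta$-null recurrent chain regenerates about $u(n)=n^\beta L(n)$ times up to time $n$, with $L$ slowly varying, and this number replaces the sample size. In particular, their estimator of a twice differentiable invariant density has the rate $u(n)^{-2/5}$. The same replacement occurs in later work on cointegration, uniform convergence and monotone regression [Karlsen, Myklebust and Tjøstheim (2007), Gao, Kanaya, Li and Tjøstheim (2015), Bertail, Durot and Fernández (2024)]. For a Lipschitz conditional mean, Guerre (2004) obtains an optimal random rate determined by the local observations.

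There is reason to expect much more for the other two quantities in KT, the conditional variance and the invariant density. Their Example 3.1 is the autoregression $X_t=f(X_{t-1})+e_t$ with iid noise. There the conditional variance is the noise variance, and the invariant density is a mixture of translates of the noise density. Each of the $n$ observations contains a new noise variable, wherever the chain happens to be. In the stationary case the noise distribution can be estimated at the rate $n^{-1/2}$ although $f$ is unknown [Müller, Schick and Wefelmeyer (2009)]. With a null recurrent regressor, Chen, Gao and Li (2012) give conditions under which the parameter of a partially linear model retains its stationary rate.

The purpose of this paper is to show that the tail condition and smoothness of $f$ guarantee only a logarithmic gain, and to find that gain. The effective number of noise variables is

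$$N_n=u(n)\,\frac{\log n}{u(\log n)}. \tag{1.1}$$

Under the conditions of Section 2, this many can always be recovered approximately. For suitable infinitely differentiable $f$ with a large Lipschitz constant, the rest of the sample carries essentially no information about the noise. We obtain the exact minimax rate for the variance for every $\beta$, and for the invariant density for every $\beta\neq2/5$. The density rate changes form at $\beta=2/5$, and that boundary case is left open. We know of no earlier minimax rates for these two problems.

The lower bounds need new examples of $\beta$-null recurrence, something KT ask for in their Section 6. The familiar examples, such as unit root processes [Myklebust, Karlsen and Tjøstheim (2012)] and Bessel-like walks [Alexander (2011)], move diffusively and revisit most of their range many times. Ours move exponentially fast, and long excursions are produced by a neutral fixed point as in Pomeau and Manneville (1980).

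Two further ideas are borrowed. Hiding the noise behind a random mean function is a known device in variance estimation [Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020)]. There it exploits low smoothness, whereas here it works at every smoothness level. Our density estimator is partly a convolution estimator [cf. Støve and Tjøstheim (2012)].

Section 2 gives the model and an informal overview. The chains are constructed in Section 3 and compared with an independent sample in Section 4. The rates are derived in Section 5 and illustrated in Section 6.

## 2. Model and intuition

Let

$$X_{t+1}=f(X_t)+e_{t+1}, \tag{2.1}$$

where the $e_t$ are iid with density $\zeta$ and variance $\sigma^2$, and let $P$ be the transition kernel. We fix $C=[-1,1]$ and a point $x\in C$.

We use the split chain as in Section 3 of KT. An atom is a pair $(s,\nu)$, with $\nu$ a probability measure, such that $P(y,\cdot)\ge s(y)\nu$. At time $t$ the chain regenerates with probability $s(X_t)$, and $X_{t+1}$ is then drawn from $\nu$. The stretches between regenerations, called cycles, are iid, and their length is denoted by $S_\alpha$. The expected occupation measure $\pi_s$ of a cycle is invariant. Its density and the normalized density are

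$$p_s(y)=\int\zeta(y-f(z))\,\pi_s(dz),\qquad p_C=p_s/\pi_s(C).$$

By Theorem 3.1 of KT, a Harris recurrent chain with an atom is $\beta$-null recurrent if and only if $\mathbf P(S_\alpha>t)$ is regularly varying with index $-\beta$. We observe $X_1,\dots,X_n$, where $X_1\sim\nu$.

Let $u$ be continuous, increasing and regularly varying of index $\beta\in(0,1)$, with $u(1)=1$. The following conditions involve a constant $K\ge1$.

**A₀.** $|f(0)|\le K$ and $|f(y)-f(z)|\le K|y-z|$ for all $y,z$.

**A₁.** $\zeta$ is continuous, has mean zero, and $e^{-K(1+y^2)}\le\zeta(y)\le Ke^{-|y|}$.

**A₂.** The chain is $\beta$-null recurrent, $s\ge1/K$ on $C$, and $1/K\le u(t)\mathbf P(S_\alpha>t)\le K$ for all $t\geq1$.

The last condition is used only for the invariant density.

**A₃.** $\zeta$ is twice continuously differentiable, $\zeta(y)\ge e^{-|y|}/K$ and $|\zeta'(y)|+|\zeta''(y)|\le Ke^{-|y|}$.

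For a real parameter $\theta$ and a class of models, let

$$\mathcal R_n(\varepsilon)=\inf_{\hat\theta}\sup\mathbf P(|\hat\theta-\theta|\ge\varepsilon),$$

the supremum being over the class. We call $\varepsilon_n$ a *lower rate* if $\liminf_n\mathcal R_n(c\varepsilon_n)>0$ for some $c>0$. It is an *upper rate* if $\limsup_n\mathcal R_n(M\varepsilon_n)\to0$ as $M\to\infty$. It is the *minimax rate* if it is both.

Put $u_n=u(n)$ and $\rho_n=1/u(\log n)$, so that $N_n=u_n\rho_n\log n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $u$ and $K$. Karamata's theorems and Potter's bounds are used freely [Bingham, Goldie and Teugels (1989), Chapter 1].

The reason for (1.1) is the following. A Lipschitz autoregression grows at most exponentially. During the first $c\log n$ steps of a cycle it therefore stays in a region where observations are dense and $f$ can be learned. The mean number of such steps in a cycle is of order $\rho_n\log n$, and there are about $u_n$ cycles. If the growth really is exponential, later observations are isolated. Then $e_{t+1}$ cannot be separated from $f(X_t)$, however smooth $f$ may be.

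The invariant density meets a second obstacle. A fraction $\rho_n$ of the cycles may return directly from the region where $f$ cannot be learned. Their share of $p_C(x)$ must be estimated from about $u_n\rho_n$ landing points, with error $\rho_n(u_n\rho_n)^{-2/5}$. This exceeds $N_n^{-2/5}$ when $\beta<2/5$.

## 3. A family of β-null recurrent chains

Throughout this section $\zeta$ satisfies A₁.

### 3.1. Notation and construction

For real $t$ let

$$r(t)=\int_{(0,1]}e^{-tv}\,d\{1/u(1/v)\},\qquad q(t)=-r'(t).$$

Then $r$ decreases from $\infty$ to $0$, $r(0)=1$, and

$$(-1)^jr^{(j)}(t)\sim\beta\,\Gamma(\beta+j)\,t^{-j}/u(t),\qquad t\to\infty,\ j\ge0. \tag{3.1}$$

Define an odd function $\phi$ by $\phi(r(t))=r(t-1)$. Its derivative $\phi'(r(t))=q(t-1)/q(t)$ lies in $[1,e]$. Since $q$ is log-convex, $\phi'$ is nondecreasing on $(0,\infty)$. Moreover,

$$\Big|\frac{d^j}{dz^j}\{\phi(z)-z\}\Big|\le c_j|z|^{2-j},\qquad 0<|z|\le3,\ j\ge0. \tag{3.2}$$

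Indeed, for large $t$, (3.1) shows that $r(t-1)-r(t)$ has order $r(t)/t\lesssim r(t)^2$. It also shows that each application of $d/dz=r'(t)^{-1}d/dt$ costs a factor of order $1/r(t)$. For $|z|\ge1$, $\phi''$ is bounded because $|q'|\le q$ and $q(t)\ge q(0)$ for $t\le0$. Thus $\phi'$ is Lipschitz and $\phi'(0)=1$.

Let $b\ge48$ be a constant to be chosen. Until it is chosen, the constants in $\lesssim$ do not depend on it. For $k\ge0$ put $b_k=2^kb$, $a_k=2^kb^2$ and

$$H_k=\{y:|y-a_k|\le2b_k\},\qquad F_k=\{y:2b_k<|y-a_k|\le3b_k\}.$$

We call $H_k$ a core and $F_k$ a flank. The complement $B$ of all cores and flanks contains $C$.

Let $\bar f$ be the continuous function that vanishes on $B$, is linear on each component of each flank, and satisfies

$$\bar f(a_k+b_kz)=a_{k+1}+b_{k+1}\phi(z),\qquad |z|\le2.$$

On $F_k$ its slopes have absolute value in $[b,3b]$ and its values lie in $[0,a_{k+2}]$.

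**DEFINITION 3.1.** A continuous function $f$ is *admissible* if $f=0$ on $B$, $|f-\bar f|\le1$ on the flanks, and

$$f(a_k+b_kz)=a_{k+1}+b_{k+1}\{\phi(z)+\xi_k(z)\},\qquad|z|\le2.$$

Here $\xi_k\in C^1(\mathbb R)$ is supported in $[-2,2]$, $|\xi_k|\le2^{-k/2}/10$ and $\sum_k\sup|\xi_k'|\le1/2$.

An admissible function satisfies $|f(y)|\le3|y|+1$. Hence, if $X_1\sim\zeta$,

$$\mathbf E|X_t|\lesssim3^t. \tag{3.3}$$

**LEMMA 3.1.** *For large $b$ there is an admissible $f_0\in C^\infty$, with each derivative bounded, whose $\xi_k$ obey half the bounds in Definition 3.1.*

PROOF. Let $\chi_0$ be smooth with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Take $\xi_k(z)=-\{\phi(z)-z\}\chi_0(b_kz)$. By (3.2), $|\xi_k|\lesssim b_k^{-2}$ and $|\xi_k'|\lesssim b_k^{-1}$. The resulting function is linear near $a_k$, and (3.2) bounds its derivatives on $H_k$ uniformly in $k$.

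At each of the four corners belonging to $F_k$, blend the two adjacent formulas by a smooth cutoff on an interval of length $1/(4b)$ inside the flank. This changes $\bar f$ by at most 1, and the derivative bounds remain uniform in $k$. □

### 3.2. The length of a run

A *run* is a maximal stretch of the path lying in consecutive cores $H_k,H_{k+1},\dots$. Write its points as $a_{k+i}+b_{k+i}z_i$. After renumbering the noise,

$$z_{i+1}=\Phi_i(z_i)+e_{i+1}/b_{k+i+1},\qquad\Phi_i=\phi+\xi_{k+i}.$$

Continue this recursion for all $i$. The length of the run is $D=\min\{i:|z_i|>2\}$.

**LEMMA 3.2.** *Let $f$ be admissible and $b$ large, and let $z_0$ have a subdensity $g\le1$ on $[-2,2]$. Denote by $g_l$ the subdensity of $z_l$ on $\{D\ge l\}$. Uniformly in $k$ and for $l,d\geq1$:*

*(i) $g_l\le2$, $\ \sup_{|z|\ge1}g_l(z)\lesssim q(l)$ and $\int_{|z|\ge1}g_l\lesssim q(l)$.*

*(ii) $(\inf g)/u(d)\lesssim\mathbf P(D>d)\lesssim1/u(d)$.*

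*Moreover, $u(d)\mathbf P(D>d)$ converges if $g$ is continuous on $[-2,2]$.*

PROOF. Put $\Sigma_i=\sum_{j\ge i}\{2^{-j/2}/10+2^{-j}|e_{j+1}|/b\}$. Then $\mathbf E\Sigma_i\lesssim2^{-i/2}$, so that $\mathbf P(\Sigma_i>2^{-i/4})\lesssim2^{-i/4}$. Since $\phi^{-1}$ is 1-Lipschitz, its iterates satisfy

$$|z_i-\phi^{-(l-i)}(z_l)|\le\Sigma_i,\qquad i\le l. \tag{3.4}$$

Given the noise, $z_0\mapsto z_l$ is an increasing bijection with derivative

$$\Delta_l=\prod_{i<l}\Phi_i'(z_i)\ge\tfrac12\prod_{i<l}\phi'(z_i)\ge\tfrac12.$$

Consequently, with the $z_i$ computed backward from $z_l=z$,

$$g_l(z)=\mathbf E\big[g(z_0)\,1(|z_i|\le2,\ i<l)/\Delta_l\big]\le2. \tag{3.5}$$

Let $|z|\ge1$ and $i_0=\lceil l/2\rceil$. On $\{\Sigma_{i_0}\le2^{-i_0/4}\}$, (3.4) and the Lipschitz property and monotonicity of $\phi'$ give

$$\Delta_l\gtrsim\prod_{j=1}^{l-i_0}\phi'(\phi^{-j}(1))=\frac{q(0)}{q(l-i_0)}\gtrsim\frac1{q(l)}.$$

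The complementary event contributes $O(2^{-l/8})$ to (3.5). Hence $g_l(z)\lesssim q(l)$. On $\{D\ge l\}$ we have $|z_l|\le6+\Sigma_{l-1}$, so the mass of $g_l$ outside $[-7,7]$ is $O(2^{-l/2})$. This proves (i).

For (ii) it suffices to take $d$ large. Let $m=\lceil8\log_2d\rceil$ and

$$r_d=\phi^{-(d-m)}(2)\sim\Gamma(1+\beta)/u(d).$$

Except with probability $O(d^{-2})$ we have $\Sigma_m\le d^{-2}$. By (3.4), $D>d$ then implies $|z_m|\le r_d+d^{-2}$. Conversely, $D\ge m$ and $|z_m|\le r_d-d^{-2}$ imply $D>d$. Thus

$$\mathbf P(D>d)=\int_{-r_d}^{r_d}g_m(z)\,dz+O(d^{-2}), \tag{3.6}$$

which gives the upper bound.

For the lower bound we may take $g$ constant. For large $b$, the event $\{\Sigma_0\le1,\ \sum_i\Sigma_i\le2\}$ has probability at least $1/2$. On this event a backward orbit from $|z_m|\le r_d$ satisfies $|z_i|\le r_d+\Sigma_i\le2$. It also has $\Delta_m\lesssim1$, since $\phi'(z)-1\lesssim|z|$ and $mr_d\to0$. Now use (3.5) and (3.6).

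It remains to prove convergence. Compositions of the backward maps are 2-Lipschitz. By (3.4), the backward orbits from $z_m=0$ therefore converge as $m\to\infty$ to an orbit $z_i^*$ with $|z_i^*|\le\Sigma_i$. Every backward orbit from $|z_m|\le r_d$ is within $2(r_d+\Sigma_m)$ of it.

Almost surely $m(r_d+\Sigma_m)\to0$. Since $\phi'$ is Lipschitz and the $\xi_k'$ are continuous with summable bounds, $\Delta_m$ converges uniformly over these orbits to $\prod_i\Phi_i'(z_i^*)\in(0,\infty)$. Also $\mathbf P(|z_i^*|=2)=0$, because $z_{i+1}^*$ is independent of $e_{i+1}$, which has a density. By bounded convergence in (3.5), $g_m$ tends to a constant uniformly on $[-r_d,r_d]$. Apply (3.6). □

### 3.3. The tail of the recurrence time

We first record a form of the single large jump principle [cf. Davis and Resnick (1996)].

**LEMMA 3.3.** *Let $D_1,\dots,D_I$ be a random sequence of positive integers such that*

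$$\mathbf P(I\ge i,\ D_1=d_1,\dots,D_i=d_i)\lesssim\prod_{l\le i}\bar q(d_l),$$

*where $\sum_d\bar q(d)\le2/3$ and $\sum_{d>t}\bar q(d)\lesssim1/u(t)$. Then $\mathbf P(\sum_lD_l>t)\lesssim1/u(t)$. If $u(t)\mathbf P(I\ge l,D_l>t)$ converges for each $l$, so does $u(t)\mathbf P(\sum_lD_l>t)$.*

PROOF. If $i$ terms have a sum above $t$, one of them exceeds $t/i$. By Potter's bound,

$$u(t)\mathbf P\Big(I=i,\ \sum_lD_l>t\Big)\lesssim i^2(2/3)^i.$$

This proves the first claim and reduces the second to the sum of the first $i$ terms, with absent terms set to zero. For each $\epsilon>0$, two of these terms exceed $\epsilon t$ with probability $O(u(t)^{-2})$. By regular variation, the limit for their sum is the sum of their limits. □

Call a time $t$ *$\ell$-late* if, for some $k$, the points $X_{t-\ell},\dots,X_t$ lie in $H_{k-\ell},\dots,H_k$, respectively, and $|X_t-a_k|<b_k$.

**THEOREM 3.1.** *Given $u$ and $K$, one can choose $b$ so that the following holds for all admissible $f$ and all $\zeta$ satisfying* A₁. *Let $X_1\sim\zeta$ and $S=\min\{t\ge1:X_t\in B\}$.*

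*(i) The chain is $\beta$-null recurrent with atom $(1_B,\zeta)$, and $\mathbf P(S>t)\asymp1/u(t)$. Moreover, $u(t)\mathbf P(S>t)$ converges. Convergence also holds when $X_1$ has any continuous density bounded by a multiple of $\zeta$.*

*(ii) The subdensity $p^{(t)}$ of $X_S$ on $\{S=t\}$ satisfies $p^{(t)}(y)\lesssim2^{-t/2}(1+|y|)^{-1/2}$.*

*(iii) The expected number of times $t\le S$ that are not $\ell$-late is $\lesssim\ell/u(\ell)$.*

PROOF. Cut the path before time $S$ into segments. A run of length $d$ is a segment of type $d$, and a single step from a flank is a segment of type 0. If a segment starts with subdensity $p$, let $Q_dp$ be the subdensity of the position following it, on the event that its type is $d$.

Suppose $p\le b_k^{-1}1_{H_k}$ and $d\ge1$, and put $m=k+d$. Then $Q_dp=0$ on $H_m$, and

$$Q_dp\lesssim q(d)/b_m,\qquad Q_dp(y)\lesssim e^{-|y-a_m|/2}\quad\text{if }|y-a_m|\ge12b_m. \tag{3.7}$$

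The first bound is Lemma 3.2(i). The second follows from A₁, since $f$ maps $H_{m-1}$ to within $6b_m$ of $a_m$. It applies on $H_j\cup F_j$ for $j\ne m$, where $|y-a_m|\ge\max(a_j,a_m)/4$.

If instead $p\le b_k^{-1}1_{F_k}$, the substitution $v=\bar f(z)$ gives

$$Q_0p(y)\lesssim b_k^{-1}\int_{F_k}e^{-|y-\bar f(z)|}dz\lesssim(bb_k)^{-1}e^{-\operatorname{dist}(y,[0,a_{k+2}])}. \tag{3.8}$$

For $\vartheta\in\{1,2^{-1/2}\}$ define

$$[p]_\vartheta=\sum_k\vartheta^kb_k\Big(\sup_{H_k}p+b^{-1/2}\sup_{F_k}p\Big).$$

Sum (3.7) and (3.8) over the target cores and flanks, using $2\vartheta>1$ for (3.8), and then sum over $k$. For every $p$ and $d\ge0$ this gives

$$[Q_dp]_\vartheta\le\vartheta^d\bar q(d)[p]_\vartheta,\qquad\bar q(d)=c_1b^{-1/2}q(d), \tag{3.9}$$

with $c_1$ independent of $b$. Fix $b$ so large that $\sum_{d\geq0}\bar q(d)\le1/2$ and the preceding lemmas apply. With $b$ fixed, Lemma 3.2(i), (3.7) and (3.8) also give

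$$\int Q_dp\lesssim\bar q(d)[p]_1,\qquad(1+|y|)^{1/2}Q_dp(y)\lesssim2^{-d/2}\bar q(d)[p]_{2^{-1/2}}. \tag{3.10}$$

Hence the first $i$ segments have types $d_1,\dots,d_i$ with probability $\lesssim[p]_1\prod_l\bar q(d_l)$. If $[p]_1<\infty$, there are almost surely finitely many segments, and each is finite by Lemma 3.2(ii). Every translate of $\zeta$ has finite norm, so $B$ is reached from every point. As $P(y,\cdot)$ has the positive density $\zeta$ for $y\in B$, the chain is aperiodic and Harris recurrent.

The starting subdensity $p_l$ of segment $l$ has $[p_l]_1\lesssim2^{-l}$. On each core it is a uniformly convergent sum of mixtures of translates of $\zeta$, and hence continuous. Apply Lemma 3.2 on each core and use dominated convergence. It follows that the segment durations satisfy the hypotheses of Lemma 3.3. This gives the upper bound and the convergence in (i), also for the more general initial densities. The lower bound follows from Lemma 3.2(ii) on $\{X_1\in H_0\}$.

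For (ii), sum (3.9) and (3.10) over all sequences of types with total duration $t-1$. A duration exceeds its type by at most one. The sum is therefore at most a constant times $2^{-t/2}(1+|y|)^{-1/2}\sum_i(\sqrt2/2)^i$.

For (iii), consider a time $t<S$ that is not late. It is a flank step, one of the first $\ell$ points of a run, or a point of a run with $|z_i|\ge1$. By Lemma 3.2, the expected number of such times in segment $l$ is at most a constant times

$$[p_l]_1\Big\{1+\sum_{1\le i\le\ell}1/u(i)+\sum_{i\geq1}q(i)\Big\}\lesssim2^{-l}\ell/u(\ell).\qquad\square$$

## 4. Comparison with an independent sample

From now on $\ell=\lceil20\log_2n\rceil$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Take iid variables $U_j$, uniform on $[-n^2,n^2]$, and put

$$\eta(y)=\Big\{\sum_{\ell\le k\le2n}\chi_0\Big(\frac{y-a_k}{b_k}\Big)\Big\}\sum_jU_j\,\chi(n^{-4}y-j). \tag{4.1}$$

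This function vanishes on $[-n^{20},n^{20}]$, and each of its derivatives is $O(n^{-2})$. It changes $\xi_k$ by at most $n^2/b_k$, and only for $\ell\le k\le2n$. It changes $\sum_k\sup|\xi_k'|$ by $O(1/n)$. Thus, for large $n$, every realization of $f_0+\eta$ is admissible.

Let $\mathbf M_{n,\zeta}$ be the law of $(X_1,\dots,X_n)$ for $f=f_0+\eta$ and $X_1\sim\zeta$, averaged over the $U_j$.

**THEOREM 4.1.** *For each $M\geq1$ and each $n$ there is a randomized procedure, not depending on $\zeta$, that uses at most $MN_n$ independent draws from $\zeta$ and has the following property. Uniformly over $\zeta$ satisfying* A₁, *the law of its output is within $c_2/M+o(1)$ of $\mathbf M_{n,\zeta}$ in total variation. The constant $c_2$ depends only on $u$ and $K$.*

PROOF. Call $t<n$ *masked* if it is $\ell$-late, $X_t\le4^n$, and $|X_t-X_{t'}|>2n^4$ for all $t'<t$. The first part of the proof counts the other times, and the second part constructs the procedure.

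*Part 1.* Fix $\eta$. A cycle is longer than $n$ with probability $\gtrsim1/u_n$, so the expected number of cycles begun by time $n$ is $\lesssim u_n$. By Wald's identity and Theorem 3.1(iii), the expected number of times $t\le n$ that are not late is $\lesssim N_n$. By (3.3), $\max_{t\le n}X_t\le4^n$ with probability tending to one.

Given the path before time $t-\ell$, the density of $X_{t-\ell}$ is at most $K$. By (3.5), the conditional subdensity of $X_t$ on the event that $t$ is late is at most $2K2^{-\ell}$. On that event $X_{t-\ell},\dots,X_{t-1}$ lie in lower cores, farther than $2n^4$ from $X_t$. The probability that some late $X_t$ is within $2n^4$ of an earlier point is therefore $O(n^62^{-\ell})$.

Thus the number of unmasked times exceeds $MN_n/4$ with probability at most $c_2/M+o(1)$.

*Part 2.* Generate the path step by step, drawing each $U_j$ when it is first needed. A step needs at most two of these coefficients. At a masked time both are new, and the factor in braces in (4.1) equals one. One of the two, say $U$, has weight $w\ge1/2$.

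The pair $(U+e_{t+1}/w,\ e_{t+1})$ is within $\mathbf E|e_1|/n^2$ in total variation of $(U',e_{t+1})$, where $U'$ is uniform on $[-n^2,n^2]$ and independent of $e_{t+1}$. We may therefore set $U=U'-e_{t+1}/w$ at every masked time, at a total cost $O(1/n)$.

After this change $e_{t+1}$ cancels from $X_{t+1}$. It need not be drawn unless $U$ is used again, which can happen only at an unmasked time. Each unmasked step then requires at most three draws from $\zeta$: its own noise and two postponed draws. One further draw gives $X_1$. Stop with an arbitrary output if the supply is exhausted. The number of unmasked times is a function of the path, so Part 1 bounds the probability of exhaustion up to another $O(1/n)$. □

In the other direction, every chain in our class supplies a multiple of $N_n$ accurate residuals. Put $R=u_n^{0.01}$ and $m=\lceil u_n^{0.62}\rceil$. Divide $[-R,R]$ into $O(u_n^{0.32})$ bins of length at most $u_n^{-0.31}$. A time $t$ is *usable* if $X_t$ lies in a bin that was visited at least $m$ times before $t$. In that case let $\hat f_t$ be the average of the successors of the first $m$ visits, and put $\delta_t=f(X_t)-\hat f_t$.

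**THEOREM 4.2.** *Assume* A₀–A₂. *There is $c_3>0$, depending only on $u$ and $K$, such that the following holds for fixed $a\in(0,1)$ and $k_n=\lfloor au_n\rfloor$.*

*(i) The first $3k_n$ cycles end before time $n$ with probability at least $1-a/c_3$.*

*(ii) With probability tending to one uniformly over the class, the first $k_n$ cycles contain at least $N=\lfloor c_3aN_n\rfloor$ usable times, and $|\delta_t|\le u_n^{-0.3}$ at every usable time.*

PROOF. Since $\mathbf E\min(S_\alpha,n)\lesssim n/u_n$, Markov's inequality gives (i).

By A₂, $\nu\le KP(0,\cdot)$, so that $\mathbf E|X_t|\lesssim(2K)^t$. With $\ell'=\lfloor\log R/(2\log2K)\rfloor\asymp\log n$, this yields

$$\mathbf P(|X_t|>R)\lesssim R^{-1/2},\qquad t\le\ell'. \tag{4.2}$$

Count the visits to $[-R,R]$ among the first $\ell'$ points of a cycle. The count is at most $\ell'$, and its mean is at least

$$\sum_{t\le\ell'}\mathbf P(S_\alpha\ge t)-O(\ell'R^{-1/2})\gtrsim\rho_n\log n.$$

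By Chebyshev's inequality, the first $k_n$ cycles contain $\gtrsim aN_n$ such visits with probability tending to one. At most $O(u_n^{0.94})=o(N_n)$ visits to $[-R,R]$ are not usable.

The noise variables following the first $m$ visits to a given bin are iid. By Bernstein's inequality and a union bound, with probability tending to one their average is at most $u_n^{-0.305}$ in absolute value for every bin. Then $|\delta_t|\le Ku_n^{-0.31}+u_n^{-0.305}$. □

## 5. Optimal rates for two nonparametric problems

The lower bounds use the usual testing argument [Tsybakov (2009), Chapter 2]. Suppose two priors give mixture laws at total variation distance at most $1/2+o(1)$. Suppose also that, with prior probabilities tending to one, they place $\theta$ in two sets at distance at least $2\varepsilon_n$. Then $\liminf\mathcal R_n(\varepsilon_n)\ge1/4$.

All the noise densities used in the lower bounds satisfy A₁ with one absolute constant. We apply Sections 3 and 4 with that constant. The resulting chains satisfy A₀–A₂ for every sufficiently large $K$, depending only on $u$.

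**THEOREM 5.1.** *Over the class* A₀–A₂, *$N_n^{-1/2}$ is an upper rate for the conditional variance $\sigma^2$. For sufficiently large $K$ it is the minimax rate. The lower bound persists if the noise is known to be Gaussian and $f$ is known to have the form $f_0+\eta$ with $\eta$ as in (4.1).*

PROOF. Take centered Gaussian densities with variances $1$ and $1+cN_n^{-1/2}$. Choose $M\geq16c_2$. For small $c$, samples of size $\lfloor MN_n\rfloor$ from the two densities are within $1/4$ in total variation. By Theorem 4.1 the two mixture laws are within $1/2+o(1)$, and the lower bound follows.

For the upper bound, let $t_1<\dots<t_N$ be the first $N$ usable times. The variables $\varepsilon_i=e_{t_i+1}$ are iid, and the residuals are

$$\hat\varepsilon_i=X_{t_i+1}-\hat f_{t_i}=\varepsilon_i+\delta_{t_i}.$$

Here and below we replace $\delta_t$ by zero in the analysis whenever $|\delta_t|>u_n^{-0.3}$. This preserves adaptedness and changes nothing on the event in Theorem 4.2(ii). The products $\varepsilon_i\delta_{t_i}$ are martingale differences. Hence

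$$N^{-1}\sum_i\hat\varepsilon_i^2-\sigma^2=O_P(N^{-1/2})+O(u_n^{-0.6})=O_P(N_n^{-1/2})$$

uniformly over the class. The estimator is available by time $n$ with probability at least $1-a/c_3-o(1)$, and $a$ is arbitrary. □

For the invariant density we need two lower bounds and one upper bound. In the next two lemmas $\zeta_0$ is the standard logistic density. We write $\kappa$ for a smooth symmetric probability density supported in $[-1,1]$ with $\kappa(0)>0$, and $\kappa_h=h^{-1}\kappa(\cdot/h)$.

**LEMMA 5.1.** *For large $K$, $N_n^{-2/5}$ is a lower rate for $p_C(x)$ over* A₀–A₃.

PROOF. Let $h=cN_n^{-1/5}$ and

$$\zeta_1(y)=\zeta_0(y)+h^3\{\kappa_h(y-x)-\kappa(y-x)\}.$$

This is a density with mean zero that satisfies A₁ and A₃. Its $\chi^2$ divergence from $\zeta_0$ is $O(h^5)$. As in the preceding proof, $\mathbf M_{n,\zeta_0}$ and $\mathbf M_{n,\zeta_1}$ are within $1/2+o(1)$ when $c$ is small.

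Since $C\subset B$, on $C$ we have $p_s=\sum_tp^{(t)}$, where $p^{(1)}=\zeta$ and

$$p^{(t)}(y)=\mathbf E[\zeta(y-f(X_{t-1}));\,S\ge t],\qquad t\ge2.$$

By Theorem 3.1(ii), $p_s\asymp1$ on $C$ and the terms with $t>\ell/4$ contribute $O(n^{-2})$. By (3.3), the chain meets the support of $\eta$ by time $\ell/4$ with probability $O(n^{-10})$. Replacing $f_0+\eta$ by $f_0$ therefore changes $p_C(x)$ by $O(n^{-2})$.

Now take $f=f_0$. The laws of $(X_1,\dots,X_t)$ under the two noise densities are within $th^3$ in total variation, and $\zeta_1\ge\zeta_0-O(h^3)$. On passing from $\zeta_0$ to $\zeta_1$, the term $p^{(1)}(x)$ increases by $h^2\kappa(0)-O(h^3)$, while each other term decreases by at most $O(th^3)$. The mass $\pi_s(C)$ changes by $O(\ell^2h^3)$. Thus $p_C(x)$ increases by $\gtrsim h^2$. □

**LEMMA 5.2.** *For large $K$, $u_n^{-2/5}\rho_n^{3/5}$ is a lower rate for $p_C(x)$ over* A₀–A₃.

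PROOF. Let $h=c(u_n\rho_n)^{-1/5}$. Take a smooth odd function $\psi$ of compact support, with $\psi(v)=v^3$ on $[-1,1]$ and $\int v\psi(v)\,dv=0$. Both hypotheses use the noise density

$$\zeta(y)=\zeta_0(y)+h^2\psi((y-x)/h).$$

Let $V_j$ be iid with a fixed law such that $|V_j|\le1$, $\mathbf EV_j=0$ and $\mathbf EV_j^3>0$. The two priors are given by

$$f_\pm=f_0\pm\gamma,\qquad\gamma(y)=h\sum_jV_j\chi(y-j),$$

where the sum is over integers with $|j|\ge2^\ell$ and $[j-1,j+1]\subset B$. Let $\Omega$ be the union of these intervals.

*Part 1. The models belong to the class.* From $y\in B$ the transition density is $\zeta(\cdot\mp\gamma(y))=\{1+O(h)\}\zeta$, and off $B$ the dynamics are those of $f_0$. Thus the chain is Harris recurrent with atom $(\frac121_B,\zeta)$.

A cycle is a string of excursions to $B$. After each one the string continues with probability $1/2$, from a continuous density bounded by $\frac43\zeta$. Theorem 3.1(i) and Lemma 3.3, with $\bar q(d)=\frac23\mathbf P(S=d)$, give A₂. The other conditions are immediate.

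*Part 2. The mixtures are close.* Let $\mu$ be the law of $X_S$ for the model $(f_0,\zeta)$. By Theorem 3.1(ii), every unit interval meeting $\Omega$ has $\mu$-mass $O(n^{-10})$. Also, by (3.3) and Theorem 3.1,

$$\mu(\Omega)\le\mathbf P(S>\ell/4)+O(n^{-10})\lesssim\rho_n,$$

$$\mu(|y|\ge2^{\ell+1})\ge\mathbf P(S>3\ell)-O(2^{-\ell})\gtrsim\rho_n.$$

The part of the last set within distance 2 of a flank has mass $O(n^{-10})$. On the rest of it, $\mathbf E\gamma(y)^3\ge h^3\mathbf EV_1^3/4$ for $y\in B$. Since $\mathbf E\gamma(y)^3\ge0$ everywhere,

$$\int\mathbf E\gamma(y)^3\,\mu(dy)\gtrsim h^3\rho_n. \tag{5.1}$$

Given the past, each excursion is longer than $n$ with probability $\gtrsim1/u_n$, and its endpoint has law at most $2\mu$. The expected number of visits to $\Omega$ by time $n$ is therefore $\lesssim u_n\rho_n$. The probability that two visits use the same $V_j$ is $O(n^{-8})$.

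Up to $o(1)$ in total variation, the mixtures are thus the Markov chains with transition densities $\mathbf E\zeta(\cdot\mp\gamma(y))$ from $y\in\Omega$. The same bound on the number of visits holds for these chains. Because $\mathbf E\gamma(y)=0$, their transition densities differ by $O(h^3)\zeta_0$ plus a term $O(h^2)$ on an interval of length $O(h)$. Each visit to $\Omega$ contributes $O(h^5)$ to the Kullback divergence. The total is $O(u_n\rho_nh^5)=O(c^5)$, which is small for small $c$.

*Part 3. The targets are separated.* Normalize the invariant measure to give $B$ mass one, and let $\lambda_\pm$ be the corresponding density of the position following a visit to $B$. For an initial density $\lambda$, let $\mu_\lambda$ be the entrance law in $B$. It is linear in $\lambda$, does not depend on $\gamma$, and $\mu_\zeta=\mu$. Invariance gives

$$\lambda_\pm=\zeta+T_\pm\lambda_\pm,\qquad T_\pm\lambda=\int\{\zeta(\cdot\mp\gamma(y))-\zeta\}\,\mu_\lambda(dy).$$

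Write $\|g\|_*=\|g\|_{L^1}+|g(x)|$. Then $\|T_\pm\lambda\|_*\lesssim h\|\lambda\|_{L^1}$.

Split the integral defining $T_\pm\zeta(z)$ into unit intervals. The terms are one-dependent, and their sum has variance $O(n^{-10}\zeta(z)^2)$. Hence $\mathbf E\|T_\pm\zeta-\mathbf ET_\pm\zeta\|_*=O(n^{-5})$. Moreover, $\|\mathbf ET_\pm\zeta\|_*=O(h^2)$ because $\mathbf E\gamma=0$. Iterating the fixed point equation, we find with prior probability tending to one that

$$\|\lambda_\pm-\bar\lambda_\pm\|_*=O(h^3),\qquad\bar\lambda_\pm=\zeta+\mathbf ET_\pm\zeta.$$

By the expansion in Part 2, $\|\bar\lambda_+-\bar\lambda_-\|_{L^1}=O(h^3)$. By (5.1) and $h=o(\rho_n)$,

$$\bar\lambda_-(x)-\bar\lambda_+(x)=2h^{-1}\int\mathbf E\gamma^3\,d\mu+O(h^3)\gtrsim h^2\rho_n.$$

At $y\in C$ the invariant density equals $\lambda_\pm(y)+\int\lambda_\pm(z)G(z,y)\,dz$. Here $G(z,y)$ is the expected sum of $\zeta(y-f_0(X_t))$ over the times before $B$ is reached from $z$. This kernel is bounded, since $\zeta(y-f_0(X_t))\lesssim P(X_t,C)$ and entering $C$ ends the sum. The two invariant densities at $x$ therefore differ by $\gtrsim h^2\rho_n$, while the two masses of $C$ are $\asymp1$ and differ by $O(h^3)$. The lemma follows. □

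For the upper bound put

$$\Lambda=\log\log n,\qquad\Gamma_n=\sum_{0\le j\le\Lambda+1}\frac{e^{2j/5}}{u(e^j)}.$$

**LEMMA 5.3.** *For every $K$, $N_n^{-2/5}\Gamma_n$ is an upper rate for $p_C(x)$ over* A₀–A₃.

PROOF. We fix $a$ as in Theorem 4.2. Constants may now depend on $a$, and all $O_P$ terms are uniform over the class.

*Part 1. Occupation bounds.* Let $\omega(y)=e^{-|f(y)|}$. Let $\mathcal F_t$ be generated by the path up to time $t$ and the regeneration indicators before $t$. By A₂ and A₃, $Ps\gtrsim\omega$. Hence

$$\mathbf P(S_\alpha\le t+1\mid\mathcal F_t)\gtrsim\omega(X_t)\quad\text{on }\{S_\alpha\ge t\}.$$

Summing over $t$ shows that $\mathbf E[\sum_{t=j}^{S_\alpha}\omega(X_t)\mid\mathcal F_j]\lesssim1$. It follows that the cycle sums $W_i$ of $\omega$ have bounded second moments. It also follows that, for every set $A$ and $l\geq1$,

$$\pi_s(\omega1_A)\lesssim\sum_{t\le l}\mathbf E[(\omega1_A)(X_t);\,S_\alpha\ge t]+1/u(l).$$

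Using (4.2) for the second bound below, we obtain

$$\pi_s(\omega;\ \omega\le1/l)\lesssim1/u(l),\qquad\pi_s(\omega;\ |y|>R)\lesssim\rho_n. \tag{5.2}$$

Splitting according to the integer part of $|f|$ gives

$$\pi_s(\omega^{3/5};\ |f|\le\Lambda+1)\lesssim\Gamma_n. \tag{5.3}$$

Note also that $1_C+\zeta(x-f)\lesssim\omega$. Since $\nu\le KP(0,\cdot)$ is uniformly tight, $\pi_s(C)\ge\nu P(C)\ge c_4$ for some $c_4>0$ depending only on $K$.

*Part 2. The noise density.* Use the residuals $\hat\varepsilon_1,\dots,\hat\varepsilon_N$ from the proof of Theorem 5.1, and let $\hat\mu$ be their mean. For integers $|j|\le\Lambda+5$ put $h_j=(N_ne^{-|j|})^{-1/5}$ and

$$\hat\zeta_j(y)=N^{-1}\sum_i\kappa_{h_j}(\hat\varepsilon_i-\hat\mu-y)=m_j(y+\hat\mu)+Z_j(y+\hat\mu).$$

Here $m_j(y)=N^{-1}\sum_i(\kappa_{h_j}*\zeta)(y-\delta_{t_i})$, and $Z_j(y)$ is an average of martingale differences. By A₁,

$$\mathbf E|Z_j(y)|\lesssim e^{-3|y|/5}N_n^{-2/5},\qquad|y-j|\le2. \tag{5.4}$$

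The predictable variance of $Z_j'(y)$ is $O(N_n^{-2/5})$ and its increments are $O(N_n^{-3/5})$. Apply the martingale Bernstein inequality on a polynomially fine grid. With probability tending to one, $|Z_j|+|Z_j'|\le u_n^{-0.19}$ on $|y|\le\Lambda+5$ for all $j$.

The average of the numbers $\hat\mu-\delta_{t_i}$ equals that of the $\varepsilon_i$, so it is $O_P(N_n^{-1/2})$. Taylor's formula now gives, with probability tending to one and uniformly for $|y|\le\Lambda+2$,

$$m_j(y+\hat\mu)=\zeta(y)+O(e^{-|y|}h_j^2+u_n^{-0.49}),\qquad\hat\zeta_j'(y)=\zeta'(y)+O(u_n^{-0.19}). \tag{5.5}$$

*Part 3. The estimator.* Let $\mathcal J$ consist of the times from $t_N+1$ until $m'=\lfloor c_4k_n\rfloor$ further visits to $C$ have been made. By Theorem 4.2 and Chebyshev's inequality, $\mathcal J$ lies within the first $3k_n$ cycles with probability tending to one.

Call $t\in\mathcal J$ *regular* if it is usable and $|\hat f_t|\le\Lambda$. With $y_t=x-\hat f_t$, $j=\lfloor y_t\rfloor$ and $h=(u_n\rho_n)^{-1/5}$, put

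$$A_t=\begin{cases}\hat\zeta_j(y_t)-\hat\zeta_j'(y_t)(X_{t+1}-\hat f_t),&t\text{ regular},\\ \kappa_h(X_{t+1}-x),&\text{otherwise}.\end{cases}$$

The estimator is $\hat p=\sum_{t\in\mathcal J}A_t/m'$.

The cycle sums of $\zeta(x-f)-p_C(x)1_C$ have mean zero and are bounded by a multiple of $W_i$. By Kolmogorov's inequality and $\max_{i\le3k_n}W_i=O_P(u_n^{1/2})$,

$$\sum_{t\in\mathcal J}\zeta(x-f(X_t))=m'p_C(x)+O_P(u_n^{1/2}). \tag{5.6}$$

It remains to sum the differences $A_t-\zeta(x-f(X_t))$.

At an irregular time, this difference has conditional mean $O(h^2\omega(X_t))$ and conditional variance $O(\omega(X_t)/h)$. Such a time has $|X_t|>R$, or has $\omega(X_t)\le e/\log n$, or is one of the $O(u_n^{0.94})$ training times. By (5.2), the sum of $\omega(X_t)$ over the irregular times is $O_P(u_n\rho_n)$. By Lenglart's inequality their total error is

$$O_P\big((u_n\rho_n)^{3/5}\big)=O_P(u_nN_n^{-2/5}\Gamma_n).$$

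At a regular time, $x-f(X_t)=y_t-\delta_t$ and $\mathbf E(A_t\mid\mathcal F_t)=\hat\zeta_j(y_t)-\hat\zeta_j'(y_t)\delta_t$. By (5.5) and the bound on $Z_j'$, the conditional mean of the difference is $O(g(X_t))$, where

$$g(z)=1(|f(z)|\le\Lambda+1)\Big\{\omega(z)^{3/5}N_n^{-2/5}+\sum_{j:\,|j-x+f(z)|\le2}|Z_j(x-f(z))|\Big\}.$$

The terms $O(u_n^{-0.49})$ have been absorbed, since $\omega\gtrsim1/\log n$ on the indicated set.

By (5.3) and (5.4), $\mathbf E\pi_s(g)\lesssim N_n^{-2/5}\Gamma_n$. The cycles following the one that contains $t_N+1$ are independent of $g$, and so contribute $O_P(u_nN_n^{-2/5}\Gamma_n)$. Since $g\lesssim\omega\log n$ with probability tending to one, the remaining cycle contributes $O_P(u_n^{1/2}\log n)$.

Finally, the martingale differences $-\hat\zeta_j'(y_t)e_{t+1}$ at regular times have conditional variances $\lesssim\omega(X_t)\log n$. Their sum is $O_P((u_n\log n)^{1/2})$.

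Combine these bounds with (5.6) and divide by $m'\asymp u_n$. This gives $\hat p-p_C(x)=O_P(N_n^{-2/5}\Gamma_n)$. The estimator is available by time $n$ with probability at least $1-a/c_3-o(1)$. □

**THEOREM 5.2.** *For sufficiently large $K$, the minimax rate for $p_C(x)$ over* A₀–A₃ *is*

$$\begin{cases}\{u(n)\log n/u(\log n)\}^{-2/5},&2/5<\beta<1,\\[2pt] u(n)^{-2/5}\,u(\log n)^{-3/5},&0<\beta<2/5.\end{cases}$$

*The rate is unchanged if $f$ is also required to be infinitely differentiable, with sufficiently large fixed bounds on all its derivatives.*

PROOF. By Potter's bounds, $\Gamma_n\asymp1$ if $\beta>2/5$, and $\Gamma_n\asymp\rho_n(\log n)^{2/5}$ if $\beta<2/5$. Lemma 5.3 thus matches Lemma 5.1 in the first case and Lemma 5.2 in the second. Each derivative of the functions $f_0+\eta$ and $f_0\pm\gamma$ is bounded uniformly in $n$. □

**REMARK 5.1.** The three lemmas also hold at $\beta=2/5$. For $u(n)=n^{2/5}$ they leave a gap of a factor $\log\log n$, which we have not closed.

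**REMARK 5.2.** The estimators depend on $u$, $K$ and, through $a$, on the confidence level. Their role is to show that the lower bounds are sharp. We have not tried to find the smallest Lipschitz constant for which those bounds hold.

## 6. An example

Take $u(n)=\sqrt n$, the recurrence behavior of the random walk in Section 6 of KT. Then $N_n=(n\log n)^{1/2}$.

With Gaussian noise, the function $f_0$ of Lemma 3.1 defines a $\frac12$-null recurrent autoregression. If $f=f_0$ is known, the noise variables are observed and $\sigma^2$ is estimated at the rate $n^{-1/2}$. Suppose instead that $f$ is known exactly on $[-n^{20},n^{20}]$, and that each of its derivatives is known to within $O(n^{-2})$ on the whole line, as in (4.1). By Theorem 5.1, the optimal rate falls to $(n\log n)^{-1/4}$.

For the invariant density, Theorem 5.3 of KT balances a bias of order $h^2$ against a stochastic error of order $(h\sqrt n)^{-1/2}$, which gives $n^{-1/5}$. By Theorem 5.2, over A₀–A₃ with $K$ large this can be improved to $(n\log n)^{-1/5}$, and no estimator has a faster rate.

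## REFERENCES

ALEXANDER, K. S. (2011). Excursions and local limit theorems for Bessel-like random walks. *Electron. J. Probab.* **16** 1–44.

BERTAIL, P., DUROT, C. and FERNÁNDEZ, C. (2024). Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1989). *Regular Variation.* Cambridge Univ. Press.

CHEN, J., GAO, J. and LI, D. (2012). Estimation in semi-parametric regression with non-stationary regressors. *Bernoulli* **18** 678–702.

DAVIS, R. A. and RESNICK, S. I. (1996). Limit theory for bilinear processes with heavy-tailed noise. *Ann. Appl. Probab.* **6** 1191–1210.

GAO, J., KANAYA, S., LI, D. and TJØSTHEIM, D. (2015). Uniform consistency for nonparametric estimators in null recurrent time series. *Econometric Theory* **31** 911–952.

GUERRE, E. (2004). Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series. Working paper, Univ. Paris 6 and CREST.

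KARLSEN, H. A., MYKLEBUST, T. and TJØSTHEIM, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Ann. Statist.* **35** 252–299.

KARLSEN, H. A. and TJØSTHEIM, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29** 372–416.

MÜLLER, U. U., SCHICK, A. and WEFELMEYER, W. (2009). Estimating the innovation distribution in nonparametric autoregression. *Probab. Theory Related Fields* **144** 53–77.

MYKLEBUST, T., KARLSEN, H. A. and TJØSTHEIM, D. (2012). Null recurrent unit root processes. *Econometric Theory* **28** 1–41.

POMEAU, Y. and MANNEVILLE, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.* **74** 189–197.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

STØVE, B. and TJØSTHEIM, D. (2012). A convolution estimator for the density of nonlinear regression observations. *Scand. J. Statist.* **39** 282–304.

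TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
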